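# The Delay Patterns Tolerated by a Distributed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which patterns of constant communication delays the Accelerated Distributed Augmented Lagrangian (ADAL) method tolerates. Two linear conditions decide the matter. The delays around each triangle of agents sharing a constraint must have the same sum in both directions, and each round trip between an agent and a multiplier must split into an agent term and a constraint term. If both conditions hold, the method converges on every convex problem with a saddle point and solvable subproblems, for all stepsizes below an explicit bound. The bound depends only on the pattern, and its order cannot be improved in general. If either condition fails, then for any given penalty parameter there is a single such problem on which every stepsize in $(0,1]$ fails from some starting point.

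**Keywords** convex optimization · monotropic programming · augmented Lagrangian · communication delays · Gauss–Seidel method

## 1 Introduction

Consider agents $i\in\mathscr I=\{1,\dots,N\}$, each with a convex cost $f_i:\mathbb R^{n_i}\to\mathbb R$ and a nonempty closed convex set $\mathscr X_i\subseteq\mathbb R^{n_i}$. The agents are coupled by finitely many groups of linear equations, indexed by $l\in\mathscr L$. Group $l$ has $m_l$ rows and concerns a nonempty set $\mathscr I_l$ of agents. Every agent belongs to some group. We study the problem

$$
\begin{aligned}
\min\ &\sum_{i=1}^N f_i(x_i)\\
\text{subject to }&\sum_{i\in\mathscr I_l}A_{li}x_i=b_l,\quad l\in\mathscr L,\\
&x_i\in\mathscr X_i,\quad i\in\mathscr I,
\end{aligned}\tag{1}
$$

where the $A_{li}$ are arbitrary $m_l\times n_i$ matrices. We write $q=\max_l|\mathscr I_l|$.

The ADAL method of Chatzipanagiotis, Dentcheva and Zavlanos [3] solves (1) using only messages within the groups. Its analysis assumes that all messages refer to the same iteration. The authors also test a Gauss–Seidel variant, in which some information is fresher, and report that it needs fewer iterations, although their proof does not cover it. In a network with latency, some information is older instead. This suggests a question that contains both cases: *if each kind of message has its own fixed age, which assignments of ages preserve convergence?*

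One might expect that any bounded ages are harmless once the stepsize is small, as they are for gradient methods [1, Chapter 7]. The answer is different. Call a pattern of ages *balanced* if two conditions hold:

- Around every triangle of agents in a group, the ages have the same sum in both directions.
- The round trip between agent $i$ and the multiplier of group $l$ has the form $\alpha_i+\beta_l$.

For a balanced pattern, we prove convergence for all stepsizes up to $1/(30q\Delta+4W)$, provided that a saddle point exists and the subproblems are solvable (Theorem 1). Here $\Delta$ bounds the ages and round trips, and $W$ is the spread of the numbers $\alpha_i$. Both terms are needed, up to constant factors.

For an unbalanced pattern, each stepsize in $(0,1]$ gives exponential divergence on some system of linear equations (Theorem 2). Adapting the stepsize to the problem does not help either: for a fixed penalty parameter, a single convex problem has a nonconvergent trajectory for every such stepsize (Theorem 3). Thus one message that is always one iteration late can destroy convergence, whereas arbitrarily long balanced delays cannot.

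The closest convergence results for delayed primal–dual methods use additional structure. Latafat and Patrinos [10] allow arbitrary bounded delays under strong convexity. Chang et al. [2] treat ADMM on a star network, with Lipschitz gradients and a proximal weight that grows quadratically with the delay bound. ARock [12] needs only nonexpansiveness, but selects the updated block at random, independently of the outdated data. Hendrickson and Hale [8] require communicating agents to agree on the multipliers. Hatanaka et al. [7] handle constant heterogeneous delays in continuous time by replacing the messages with scattering variables. Several of these works allow delays that vary in time, which we do not. On the other hand, Theorem 1 needs no smoothness, strong convexity, randomization or change of messages, and its hypothesis on the delays is necessary. We know of no earlier characterization of the admissible delay patterns of an augmented Lagrangian method.

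On the negative side, Chen et al. [4] showed that three-block ADMM can diverge on a linear system. A small problem-dependent dual step restores convergence under an error bound [9], and Xu and Wang [16] showed that no problem-independent range of small dual steps does so. These results concern the sequential order, which is one unbalanced pattern. Our negative results cover every unbalanced pattern, including some with only two agents.

Section 2 recalls ADAL. Section 3 introduces the delayed method and the balance conditions. Sections 4 and 5 prove that these conditions are sufficient and necessary. Section 6 gives two examples that show the sharpness of the stepsize bound.

## 2 Preliminaries

Let $f(x)=\sum_if_i(x_i)$, and abbreviate the equations in (1) as $Ax=b$. The matrix $A_i$ stacks the blocks $A_{li}$ over the groups that contain $i$. For a multiplier $\lambda=(\lambda_l)_{l\in\mathscr L}$, the vector $\lambda_{(i)}$ stacks the corresponding $\lambda_l$. The Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$. The dual problem is to maximize

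$$
\Psi(\lambda)=-\sum_iG_i(-\lambda_{(i)})-\langle b,\lambda\rangle,\qquad
G_i(y)=\sup_{x_i\in\mathscr X_i}\big[\langle y,A_ix_i\rangle-f_i(x_i)\big].\tag{2}
$$

We use standard facts on conjugates and subdifferentials from [14].

ADAL has a penalty parameter $\rho>0$ and a stepsize $\tau$. In iteration $k$, agent $i$ minimizes $L(x,\lambda^k)+\frac\rho2\|Ax-b\|^2$ over $x_i\in\mathscr X_i$, with the other blocks frozen at $x^k$. These are the subproblems of the Diagonal Quadratic Approximation method [15]. With the minimizers $\hat x_i^k$, the method sets

$$
x^{k+1}=x^k+\tau(\hat x^k-x^k),\qquad \lambda^{k+1}=\lambda^k+\rho\tau(Ax^{k+1}-b).\tag{3}
$$

Convergence for $0<\tau<1/q$ is proved in [3] when a saddle point exists and the sets $\mathscr X_i$ are bounded.

## 3 The Method with Delayed Information

Three kinds of messages occur in group $l$. We assign to each an integer age that does not depend on $k$:

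- $d^l_{ij}$ is the age of the decision of agent $j$ in the subproblem of agent $i$.
- $a_{li}\ge0$ is the age of $\lambda_l$ in the subproblem of agent $i$.
- $e_{li}\ge0$ is the age of the decision of agent $i$ in the update of $\lambda_l$.

We require $d^l_{ii}=0$, $d^l_{ij}\ge0$ for $j>i$, and $d^l_{ij}\ge-1$ for $j<i$. The value $-1$ means that agent $i$ waits for the current update of agent $j$. The sets $\mathscr I_l$ together with the ages form a *pattern*. We put

$$
R_{li}=a_{li}+e_{li},\qquad \Delta=\max_{l,i,j}\{1,\ d^l_{ij},\ R_{li}\},
$$

and call $R_{li}$ a *round trip*.

**Delayed ADAL**

**Step 0.** Choose $x_i^k\in\mathscr X_i$ and $\lambda^k$ for $-\Delta\le k\le0$. Put $k=0$.

**Step 1.** Each agent $i$ finds a minimizer $\hat x_i^k$ over $\mathscr X_i$ of

$$
f_i(x_i)+\sum_{l:\,i\in\mathscr I_l}\Big[\langle\lambda_l^{k-a_{li}},A_{li}x_i\rangle+\frac\rho2\Big\|A_{li}x_i+\sum_{j\in\mathscr I_l\setminus\{i\}}A_{lj}x_j^{k-d^l_{ij}}-b_l\Big\|^2\Big].\tag{4}
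$$

**Step 2.** As soon as it has $\hat x_i^k$, agent $i$ sets

$$
x_i^{k+1}=x_i^k+\tau(\hat x_i^k-x_i^k).\tag{5}
$$

**Step 3.** Each group sets

$$
\lambda_l^{k+1}=\lambda_l^k+\rho\tau\Big(\sum_{j\in\mathscr I_l}A_{lj}x_j^{k+1-e_{lj}}-b_l\Big).\tag{6}
$$

Repeat from Step 1 with $k+1$ in place of $k$.

When all ages vanish, this is ADAL.

**Definition 1** A pattern is *balanced* if it satisfies the following conditions.

**(B1)** $d^l_{ij}+d^l_{jh}+d^l_{hi}=d^l_{ji}+d^l_{hj}+d^l_{ih}$ for all $l$ and all $i,j,h\in\mathscr I_l$.

**(B2)** There are real numbers $\alpha_i,\beta_l$ with $R_{li}=\alpha_i+\beta_l$ whenever $i\in\mathscr I_l$.

In that case, $W$ denotes the least possible value of $\max_i\alpha_i-\min_i\alpha_i$.

Condition (B2) can be checked on the bipartite graph that joins $i$ to $l$ when $i\in\mathscr I_l$. Its equations can always be solved along a spanning forest. They hold on the remaining edges exactly when

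$$
\sum_{t=1}^n\big(R_{l_t,i_t}-R_{l_t,i_{t+1}}\big)=0\tag{7}
$$

for every simple cycle $i_1,l_1,i_2,\dots,i_n,l_n,i_{n+1}=i_1$.

The following cases illustrate the definition.

*One coordinator.* Suppose that one node stores all multipliers and relays all messages, so that $a_{li}=a_i$, $e_{li}=e_i$ and $d^l_{ij}=a_i+e_j$ for $i\ne j$. The pattern is balanced for arbitrary $a_i,e_i$, and $W\le\Delta$.

*Two coordinators.* If agents 1 and 2 both belong to groups 1 and 2, then (7) requires $R_{11}+R_{22}=R_{12}+R_{21}$. Storing the two multipliers at different nodes can therefore destroy balance, even if every link is equally fast in both directions.

*Gauss–Seidel order.* Let $d^l_{ij}=-1$ for $j<i$, and let all other ages vanish. For $i<j<h$, the two sides of (B1) are $-1$ and $-2$. The pattern is balanced exactly when $q\le2$.

*Repair by waiting.* In any pattern, replace $d^l_{ij}$ and $d^l_{ji}$ by their maximum, and increase each $a_{li}$ until $R_{li}$ equals the largest round trip in its group. The result is balanced, with the same $\Delta$ and with $W=0$. Each group can make this change on its own by holding messages back.

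## 4 Convergence

We work under the assumptions of [3], but do not require bounded sets.

**(A1)** Each $f_i$ is finite and convex, and each $\mathscr X_i$ is nonempty, closed and convex.

**(A2)** $L$ has a saddle point, with $x$ ranging over $\prod_i\mathscr X_i$.

**(A3)** The minima in Step 1 are attained.

Throughout this section, the pattern is balanced and

$$
0<\tau\le\frac1{30q\Delta+4W}.\tag{8}
$$

Dividing $f$ and $\lambda$ by $\rho$, we may take $\rho=1$ in all proofs.

Let $F_i=G_i^*$. This function is closed and convex, and it is proper by (A2). We have $F_i(A_ix_i)\le f_i(x_i)$ on $\mathscr X_i$. If $x_i$ minimizes $f_i+\langle y,A_i\,\cdot\rangle$ over $\mathscr X_i$, Fenchel's inequality gives

$$
F_i(A_ix_i)=f_i(x_i),\qquad -y\in\partial F_i(A_ix_i).\tag{9}
$$

Call $(u^*,\lambda^*)$ an *equilibrium* if $\sum_{i\in\mathscr I_l}u^*_{li}=b_l$ for all $l$ and $-\lambda^*_{(i)}\in\partial F_i(u_i^*)$ for all $i$. One exists by (A2) and (9). At any equilibrium, $\Psi(\lambda)\le\sum_iF_i(u_i^*)$ for all $\lambda$, with equality at $\lambda^*$. Hence $\lambda^*$ is dual optimal, and $\sum_iF_i(u_i^*)$ equals the optimal value $f^*$ of (1).

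Fix an equilibrium and set

$$
u_i^k=A_ix_i^k-u_i^*,\qquad w_i^k=A_i\hat x_i^k-u_i^*,\qquad \mu^k=\lambda^k-\lambda^*.
$$

The iteration consists of a linear system with input $w$,

$$
\begin{aligned}
v^k&=w^k-u^k,& u^{k+1}&=u^k+\tau v^k,\\
r_l^k&=\sum_{j\in\mathscr I_l}u_{lj}^{k-e_{lj}},&\mu^{k+1}&=\mu^k+\tau r^{k+1},\\
p_{li}^k&=v_{li}^k+\sum_{j\in\mathscr I_l}u_{lj}^{k-d^l_{ij}}+\mu_l^{k-a_{li}},
\end{aligned}\tag{10}
$$

and of the optimality conditions for (4). The latter say that $\hat x_i^k$ minimizes $f_i+\langle\lambda^*_{(i)}+p_i^k,A_i\,\cdot\rangle$ over $\mathscr X_i$. By (9),

$$
-p_i^k\in\partial H_i(w_i^k),\qquad H_i(w)=F_i(u_i^*+w)-F_i(u_i^*)+\langle\lambda^*_{(i)},w\rangle.\tag{11}
$$

Both $H_i$ and its conjugate $H_i^*$ are nonnegative and vanish at zero.

The idea of the proof is to compare each agent's current price $p_i^k$ with a running average of its past prices. The weight of this comparison depends on the agent and is chosen to cancel the differences between round trips. Normalize (B2) so that $0\le\alpha_i\le W$, and define

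$$
\theta_i=\tfrac14+\tau\alpha_i,\qquad \pi_i^0=0,\quad \pi_i^{k+1}=(1-\tau)\pi_i^k+\tau p_i^k,\qquad P_i^k=p_i^k+\theta_i(p_i^k-\pi_i^k).\tag{12}
$$

By (8), $\theta_i\in[\frac14,\frac12]$. These quantities appear only in the analysis. The map $p\mapsto P$ is a multiplier of the type introduced by Zames and Falb [17]; see [11] for their use in optimization.

We shall bound $\sum_k\langle P^k,w^k\rangle$ from below using (10), and from above using (11). The lower bound is obtained one frequency at a time. For a complex number $z$, put

$$
s=z-1,\qquad \varphi=1+\frac s\tau,\qquad \psi=1-\frac1\varphi=\frac{s}{s+\tau}.
$$

The system (10), (12) acts on each row of each group separately. For one row and zero initial data, its $z$-transform reads

$$
\begin{gathered}
u=w/\varphi,\qquad v=\psi w,\qquad r=\sum_jz^{-e_j}u_j,\\
p_i=v_i+\sum_jz^{-d_{ij}}u_j+z^{-a_i}\frac{\tau z}{s}\,r,\qquad P_i=(1+\theta_i\psi)p_i,
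\end{gathered}\tag{13}
$$

where we omit the index $l$.

**Lemma 1** *Let the pattern be balanced and let (8) hold. For $|z|=1$, $z\ne1$, and $w\in\mathbb C^{\mathscr I_l}$, the quantities in (13) satisfy*

$$
\operatorname{Re}\sum_i\bar w_iP_i\ \ge\ \tfrac1{15}\big(\|v\|^2+|r|^2\big).\tag{14}
$$

*Proof* Put $t=|s|/\tau$ and $\eta=\tau q\Delta\le1/30$. On the unit circle,

$$
\operatorname{Re}s=-\tfrac12|s|^2,\qquad z\bar s=-s,\qquad |\varphi|^2=1+(1-\tau)t^2,\qquad|\varphi\psi|=t.\tag{15}
$$

By (B2), the number $\theta=\theta_i-\tau R_i$ is the same for all $i\in\mathscr I_l$. It lies in $[\frac14-\eta,\frac12]$. Define

$$
y_i=z^{-e_i}u_i,\qquad \nu_{ij}=d_{ij}+e_i-e_j,\qquad \chi_i=\bar\varphi(1+\theta_i\psi),\qquad\chi=\bar\varphi(1+\theta\psi).
$$

Then $r=\sum_iy_i$, $|\nu_{ij}|\le2\Delta$, and $t\sum_i|y_i|\le\sqrt q\,\|v\|$. The left side of (14) equals $\Phi_1+\Phi_2+E_1+E_2$, where

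$$
\begin{aligned}
\Phi_1&=\sum_i\operatorname{Re}(\psi+\theta_i\psi^2)|w_i|^2,&
\Phi_2&=\operatorname{Re}\Big[\chi\Big(1+\frac{\tau z}s\Big)\Big]|r|^2,\\
E_1&=\operatorname{Re}\Big[\frac{\tau z}s\,r\sum_i\bar y_i(\chi_iz^{-R_i}-\chi)\Big],&
E_2&=\operatorname{Re}\sum_{i,j}\bar y_iy_j(\chi_iz^{-\nu_{ij}}-\chi).
\end{aligned}
$$

*The main terms.* Since $\operatorname{Re}(1/\psi)=1-\tau/2$, we have $\operatorname{Re}\psi=(1-\tau/2)|\psi|^2$. With $\theta_i\le\frac12$, this gives

$$
\Phi_1\ge\tfrac12(1-\tau)\|v\|^2 .
$$

By (15), $\bar\varphi(1+\tau z/s)=\bar s/\tau+\tau z/s$. The real part of this number is $\tau(1-t^2)/2$, and its product with $\psi$ is $(t^2+z)/\varphi$. Moreover, $\operatorname{Re}\bar\varphi=1-\tau t^2/2$ and $\operatorname{Re}(z\bar\varphi)=1+\tau(1-\tau)t^2/2\ge1$. Hence

$$
\operatorname{Re}\frac{t^2+z}{\varphi}\ \ge\ \frac{1+t^2-\tau t^4/2}{1+(1-\tau)t^2}\ \ge\ 1-\tau t^2,
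$$

and therefore

$$
\Phi_2\ge(\theta-\tau t^2)|r|^2\ge(\tfrac14-\eta)|r|^2-\eta\|v\|^2 .
$$

*The error terms.* For an integer $\nu$, summing a geometric progression gives $|z^{-\nu}-1|\le|\nu||s|$ and $|z^{-\nu}-1+\nu s|\le\nu^2|s|^2$. Also $|\chi_i-1|\le(1+\theta_i)t\le\frac32t$. Consequently, for $|\nu|\le2\Delta$,

$$
|\chi_iz^{-\nu}-\chi_i+\nu s|\le\nu^2|s|^2+\tfrac32t|\nu||s|\le2\tau|\nu|t^2.\tag{16}
$$

The choice of the $\theta_i$ gives $\chi_i-\chi=R_is\bar\varphi/\varphi$. Thus

$$
\chi_iz^{-R_i}-\chi=(\chi_iz^{-R_i}-\chi_i+R_is)+R_is(\bar\varphi/\varphi-1).
$$

Since $|\bar\varphi/\varphi-1|\le2t$, this number has modulus at most $4\tau\Delta t^2$. As $|\tau z/s|=1/t$, we obtain

$$
|E_1|\le4\eta\|v\||r|.
$$

In $E_2$, write

$$
\chi_iz^{-\nu_{ij}}-\chi=(\chi_iz^{-\nu_{ij}}-\chi_i+\nu_{ij}s)+(\chi_i-\chi)-\nu_{ij}s .
$$

By (16), the first part contributes at most $4\eta\|v\|^2$ in absolute value. The second part does not depend on $j$, and contributes at most $\eta\|v\||r|$.

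For the third part, fix $h\in\mathscr I_l$ and let $c_i=\nu_{ih}-\nu_{hi}$, so that $|c_i|\le4\Delta$. The numbers $\nu_{ij}$ also satisfy (B1), which gives $\nu_{ij}-\nu_{ji}=c_i-c_j$. Hence

$$
\nu_{ij}=\tfrac12(d_{ij}+d_{ji})+\tfrac12(c_i-c_j).
$$

The quadratic form of the symmetric term is real, so only $\operatorname{Re}s$ multiplies it. Its contribution is at most $\frac12\tau\eta\|v\|^2$ in absolute value. The other term contributes at most $|s|\,|\sum_ic_i\bar y_i|\,|r|\le4\eta\|v\||r|$.

Adding these estimates, we bound the left side of (14) from below by

$$
(\tfrac12-6\eta)\|v\|^2+(\tfrac14-\eta)|r|^2-9\eta\|v\||r|.
$$

The claim follows from $\eta\le1/30$ and $2\|v\||r|\le\|v\|^2+|r|^2$. □

The upper bound uses only convexity.

**Lemma 2** *Assume (A1)–(A3). For every $i$ and $K\ge0$,*

$$
\sum_{k=0}^K\langle P_i^k,w_i^k\rangle\le-\sum_{k=0}^KH_i(w_i^k).
$$

*Proof* We omit $i$. By (11) and Fenchel's inequality,

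$$
-\langle p^k,w^k\rangle=H(w^k)+H^*(-p^k),\qquad -\langle\pi^k,w^k\rangle\le H(w^k)+H^*(-\pi^k).
$$

By convexity, $H^*(-\pi^{k+1})\le(1-\tau)H^*(-\pi^k)+\tau H^*(-p^k)$. Summing, and using $H^*(-\pi^0)=0$ and $H^*\ge0$, we get

$$
\sum_{k=0}^KH^*(-\pi^k)\le\sum_{k=0}^KH^*(-p^k).
$$

Thus $\sum_k\langle p^k-\pi^k,w^k\rangle\le0$. It follows that $\sum_k\langle P^k,w^k\rangle\le\sum_k\langle p^k,w^k\rangle\le-\sum_kH(w^k)$. □

We now combine the two bounds. Let $\delta_k$ be the Euclidean norm of $(u^{k'},\mu^{k'})_{k-\Delta\le k'\le k}$, and put

$$
S_l^K=\sum_{k=0}^K\sum_{i\in\mathscr I_l}w^k_{li}.
$$

**Lemma 3** *Assume (A1)–(A3), balance and (8). There is a constant $C$, depending only on the pattern and on $\tau$, such that for every equilibrium and all $K\ge0$,*

$$
\delta_K^2+\|S^K\|^2+\sum_{k=0}^K\Big(\|v^k\|^2+\|r^k\|^2+\sum_iH_i(w_i^k)\Big)\le C\delta_0^2.\tag{17}
$$

*Proof* The value of $C$ may change from line to line. Fix $K$, replace $w^k$ by zero for $k>K$, and continue the linear recursions (10), (12). This changes neither $u^{K+1}$ nor any quantity with time index at most $K$. Each sequence is the sum of a *free* part, produced by the initial data with zero input, and a *forced* part, produced by $w$ with zero initial data. We mark forced parts with a tilde.

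For one row, (13) has the form $\tilde P=T(z)w$. The rational matrix $T$ is bounded at infinity, and its poles lie in $\{0,1-\tau,1\}$. The pole at $1$ is simple, with residue $\tau\mathbf 1\mathbf 1^\top$. Therefore

$$
T(z)=T_0(z)+\frac\tau2\,\frac{z+1}{z-1}\,\mathbf 1\mathbf 1^\top,
$$

where $T_0$ is analytic for $|z|\ge1$, including infinity.

With $\sigma^k=\mathbf 1^\top w^k$, the second term produces the output $\tau(\sigma^0+\dots+\sigma^{k-1}+\frac12\sigma^k)\mathbf 1$. Its contribution to $\sum_k\langle\tilde P^k,w^k\rangle$ is $\frac\tau2(\sum_k\sigma^k)^2$. On the unit circle, $(z+1)/(z-1)$ is imaginary, so $T_0$ and $T$ have the same Hermitian part. We apply Parseval's identity to $T_0$, use Lemma 1, and sum over all rows:

$$
\sum_{k=0}^K\langle\tilde P^k,w^k\rangle\ge\frac\tau2\|S^K\|^2+\frac{D^2}{15},\qquad D^2=\sum_{k=0}^\infty\big(\|\tilde v^k\|^2+\|\tilde r^k\|^2\big)<\infty.\tag{18}
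$$

The free part of $u^k$ is $(1-\tau)^ku^0$. Hence the free part of $\mu^k$ converges geometrically to some $\mu^\infty$ with $\|\mu^\infty\|\le C\delta_0$. The free part of $P^k_{li}$ differs from $\mu_l^\infty$ by at most $C\delta_0(k+1)(1-\tau)^k$. Also,

$$
w^k=\tilde v^k+\tau\sum_{k'<k}\tilde v^{k'},
$$

so that $\|w^k\|\le(k+1)D$. The free part therefore contributes at most $C\delta_0(\|S^K\|+D)$ in absolute value to $\sum_k\langle P^k,w^k\rangle$. By Lemma 2 and (18),

$$
\frac\tau2\|S^K\|^2+\frac{D^2}{15}+\sum_{k=0}^K\sum_iH_i(w_i^k)\le C\delta_0\big(\|S^K\|+D\big).
$$

Thus $\|S^K\|+D\le C\delta_0$. The free parts of $v$ and $r$ decay geometrically, so every term in (17) except $\delta_K^2$ is bounded as claimed.

Since $\tilde u^{K+1}=-\tilde v^{K+1}$, we also have $\|u^{K+1}\|\le C\delta_0$, and this holds for every $K$. Finally, $\mu_l^K-\mu_l^0$ differs from $\tau\sum_{k=0}^K\sum_ju_{lj}^k$ by a bounded number of terms $\tau u^k_{lj}$, and

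$$
\tau\sum_{k=0}^K\sum_ju^k_{lj}=\tau S_l^K-\sum_j(u_{lj}^{K+1}-u_{lj}^0).
$$

Hence $\|\mu^K\|\le C\delta_0$ for every $K$, which bounds $\delta_K$. □

**Theorem 1** *Assume (A1)–(A3). Let the pattern be balanced, let $\rho>0$, and let $\tau$ satisfy (8). Then, from any initial data:*

1. *$\lambda^k$ converges to a dual solution, and each sequence $A_ix_i^k$ converges.*
2. *$Ax^k\to b$ and $f(x^k)\to f^*$. In particular, every accumulation point of $\{x^k\}$ solves (1).*
3. *The averages $\bar x^K=\frac1{K+1}\sum_{k=0}^K\hat x^k$ satisfy $\|A\bar x^K-b\|+|f(\bar x^K)-f^*|=O(1/K)$.*

*Proof* By Lemma 3, the sequence $(u^k,\mu^k)$ is bounded and $v^k,r^k\to0$. Its successive differences therefore tend to zero.

Choose a subsequence along which $A_ix_i^k\to u_i^\circ$ for all $i$ and $\lambda^k\to\lambda^\circ$. The delayed values have the same limits. From $r^k\to0$ we get $\sum_iu^\circ_{li}=b_l$. Along the subsequence, $A_i\hat x_i^k\to u_i^\circ$ and $\lambda^*_{(i)}+p_i^k\to\lambda^\circ_{(i)}$. The graph of $\partial F_i$ is closed, so $(u^\circ,\lambda^\circ)$ is an equilibrium.

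From now on, measure all deviations from this equilibrium. Then $\delta_k\to0$ along the subsequence. The iteration is time invariant, so Lemma 3 may be started at any $k$. It gives $\sup_{K\ge k}\delta_K^2\le C\delta_k^2$. Hence the whole sequence converges, which proves the first statement and $Ax^k\to b$.

By (11), $0\le H_i(w_i^k)\le-\langle p_i^k,w_i^k\rangle\to0$. By (9),

$$
\sum_iH_i(w_i^k)=L(\hat x^k,\lambda^\circ)-f^*.
$$

It follows that $f(\hat x^k)\to f^*$. Convexity and (5) give $\limsup f(x^k)\le f^*$. The inequality $L(x^k,\lambda^\circ)\ge f^*$ gives $\liminf f(x^k)\ge f^*$.

Finally, $A\bar x^K-b=S^K/(K+1)$, and convexity gives

$$
0\le L(\bar x^K,\lambda^\circ)-f^*\le\frac1{K+1}\sum_{k=0}^K\sum_iH_i(w_i^k).
$$

The third statement now follows from (17). □

## 5 Divergence

We first allow the problem to depend on the stepsize. Take $f=0$ and $b=0$. Agents that take part in an example have $\mathscr X_i=\mathbb R$, the others have $\mathscr X_i=\{0\}$, and all unspecified blocks $A_{li}$ are zero. The iteration is then linear. A complex sequence $z^k(x,\lambda)$ solves it when, for all participating agents $i$ and all groups $l$,

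$$
\begin{gathered}
\sum_{l:\,i\in\mathscr I_l}A_{li}^\top\Big(\frac s\tau A_{li}x_i+\sum_jz^{-d^l_{ij}}A_{lj}x_j+z^{-a_{li}}\lambda_l\Big)=0,\\
\frac{s}{\tau z}\lambda_l-\sum_jz^{-e_{lj}}A_{lj}x_j=0.
\end{gathered}\tag{19}
$$

We call a nonzero solution a *mode*. If $|z|>1$, the second equation forces $x\neq0$. The real or the imaginary part of the mode is then an exponentially growing trajectory.

**Theorem 2** *Let the pattern be unbalanced, and let $\rho>0$ and $\tau\in(0,1]$. There is a problem with zero objective, at most three rows per group, and zero as its only feasible point, for which some trajectory satisfies $\limsup_k\|x^k\|^{1/k}>1$.*

*Proof* *Case 1: (B1) fails.* Name the three agents involved $1,2,3$, omit the group index, and let $\mathsf D=(d_{ij})_{i,j=1}^3$. Let $\mathsf K$ be the compression of $I/\tau-\mathsf D$ to the plane $\mathbf 1^\perp$. It is not symmetric, because

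$$
(1,-1,0)(\mathsf D-\mathsf D^\top)(0,1,-1)^\top=(d_{12}+d_{23}+d_{31})-(d_{21}+d_{32}+d_{13})\ne0.
$$

We claim that there is a positive definite $Q$ on this plane such that $Q^{-1}\mathsf K$ has an eigenvalue $\kappa\notin[0,\infty)$.

- If $\mathsf K$ is invertible, take the polar decomposition $\mathsf K=QO$. The orthogonal factor $O$ is not the identity, so it has such an eigenvalue.
- Otherwise $\mathsf K=y_1y_2^\top$ with $y_1,y_2$ linearly independent. Choose $Q$ so that $\kappa=y_2^\top Q^{-1}y_1<0$.

Let $B$ be a real $2\times3$ matrix with $B\mathbf 1=0$ and $B^\top B=Q$ on the plane. Give the group the nonsingular system

$$
x_1+x_2+x_3=0,\qquad \varepsilon Bx=0 .
$$

Put $z=1+\varepsilon\xi$ with $\xi\ne0$, and write the multiplier of the first row as $\varepsilon\zeta$. By (19), the multiplier of the other two rows is $(\tau/\xi)(B+O(\varepsilon))x$, and

$$
\sum_jz^{-e_j}x_j-\frac{\varepsilon^2\xi}{\tau z}\,\zeta=0.\tag{20}
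$$

Subtract (20) from each of the three agent equations in (19), and divide the results by $\varepsilon$. Together with (20), this gives a $4\times4$ system for $(x,\zeta)$. Its matrix is analytic in $\xi$. As $\varepsilon\to0$, it converges locally uniformly on $\xi\ne0$ to the matrix of the system

$$
\xi\Big(\frac I\tau-\mathsf D\Big)x+\frac\tau\xi B^\top Bx+\Big(\zeta+\xi\sum_je_jx_j\Big)\mathbf 1=0,\qquad \mathbf 1^\top x=0 .
$$

The limit system is singular exactly when $\det(\xi^2\mathsf K+\tau Q)=0$. This polynomial is nonzero at $\xi=0$, and it vanishes when $\xi^2=-\tau/\kappa$. Since $-\tau/\kappa\notin(-\infty,0]$, it has a root with positive real part. By Hurwitz's theorem, for small $\varepsilon>0$ there is a mode with $\operatorname{Re}\xi>0$. For this mode, $|z|>1$.

*Case 2: (B2) fails.* Take a simple cycle that violates (7). Name its agents and groups $1,\dots,n$, so that group $l$ contains agents $l$ and $l+1$ modulo $n$. Put

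$$
\gamma_a=\sum_l(a_{ll}-a_{l,l+1}),\qquad\gamma_e=\sum_l(e_{ll}-e_{l,l+1}),\qquad\gamma=\gamma_a+\gamma_e\ne0 .
$$

Give group $l$ the equation $(1+\varepsilon)x_l-x_{l+1}=0$. The resulting system is nonsingular for small $\varepsilon\ne0$. Let $A_0$ be its matrix at $\varepsilon=0$.

With $z=1+\varepsilon\xi$, the matrix of (19) is $M_0+\varepsilon M_1(\xi)+O(\varepsilon^2)$, where

$$
M_0=\begin{pmatrix}A_0^\top A_0&A_0^\top\\-A_0&0\end{pmatrix}.
$$

The left and right kernels of $M_0$ are both spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$. On these two vectors, the bilinear form of $M_1(\xi)$ has the matrix

$$
\begin{pmatrix}c\,\xi&n-\gamma_a\xi\\-(n-\gamma_e\xi)&n\xi/\tau\end{pmatrix},\qquad c=\frac{2n}\tau+\sum_l\big(d^l_{l,l+1}+d^l_{l+1,l}\big).
$$

By the Schur complement formula, the determinant of (19) divided by $\varepsilon^2$ converges locally uniformly to a nonzero multiple of

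$$
c'\xi^2-n\gamma\xi+n^2,\qquad c'=\frac{cn}{\tau}+\gamma_a\gamma_e.
$$

The roots of $n^2y^2-n\gamma y+c'$ have sum $\gamma/n$, so one of them satisfies $\gamma\operatorname{Re}y>0$. Then $\xi=1/y$ is a root of the limit, and $\gamma\operatorname{Re}\xi>0$. Take $\varepsilon$ small and of the same sign as $\gamma$. Hurwitz's theorem gives a mode with $\operatorname{Re}z>1$. □

*Remark 1* The proof is unchanged if (6) uses a separate positive stepsize. Case 1 also covers the sequential variant in which agent $i$ uses $\hat x_j^k$, instead of $x_j^{k+1}$, for $j<i$, provided that $q\ge3$. There $z^{-d_{ij}}$ is replaced by $\varphi$, which amounts to $d_{ij}=-1/\tau$ in the limit system.

Theorem 2 leaves open whether each problem has its own convergent stepsize. To exclude this, we find a rotating trajectory for every $\tau$, and fit all these trajectories, at different amplitudes, to the same convex costs. Fitting a convex function to a prescribed rotating trajectory was used for the heavy-ball method in [6]. Our interpolation step uses the single-crossing argument of [13].

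**Theorem 3** *Let the pattern be unbalanced and let $\rho>0$. There is a problem satisfying (A1)–(A3), with Lipschitz costs and the unique solution $x=0$, such that for every $\tau\in(0,1]$ some trajectory has $\|x^k\|$ equal to a positive constant.*

*Proof* We use problems with variables $x_i=(x_{li})_{l:\,i\in\mathscr I_l}$, equations $\sum_{i\in\mathscr I_l}x_{li}=0$, and no local constraints. Thus $A_i$ is the identity. We keep the notation of (10), with the equilibrium at zero.

*Part 1: a rotating mode for each $\tau$.* Let $x_{li}\in\mathbb R^3$. For square matrices $C_i$, close the system (10) by the rule

$$
w_i^k=-C_i\Big(\mu_l^{k-a_{li}}+\sum_{j\in\mathscr I_l\setminus\{i\}}u_{lj}^{k-d^l_{ij}}\Big)_{l:\,i\in\mathscr I_l}.\tag{21}
$$

This is a linear recursion on the last $\Delta+1$ values of $(u,\mu)$. Its spectral radius depends continuously on the $C_i$. If $0\prec C_i\prec I$, it is Delayed ADAL for the costs $\frac12x_i^\top Q_ix_i$, where $Q_i=C_i^{-1}-I\succ0$.

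Pad the example of Theorem 2 with zero rows, so that every group has three rows. Let $\Pi_i$ be the orthogonal projector onto the range of its matrix $A_i$. In the variables $A_ix_i$, that example obeys (21) with $C_i=\Pi_i$. For this choice, the spectral radius exceeds one.

For $C_i=\epsilon I$ with small $\epsilon>0$, the spectral radius is less than one. To see this, note that the rows decouple, and suppose that one row has a mode with $|z|\ge1$. Then $|\varphi|\ge|z|\ge1$, and

$$
\varphi u_i=-\epsilon\Big(z^{-a_i}\mu+\sum_{j\ne i}z^{-d_{ij}}u_j\Big).
$$

Hence $u_i=-(\epsilon/\varphi)(z^{-a_i}+O(\epsilon))\mu$, uniformly in $|z|\geq1$. In particular $\mu\ne0$, and the multiplier update gives

$$
s=-\tau\epsilon\,\frac z\varphi\Big(\sum_iz^{-R_i}+O(\epsilon)\Big).
$$

It follows first that $s=O(\epsilon)$, and then that $s=-\tau\epsilon|\mathscr I_l|+O(\epsilon^2)$. This contradicts $|z|\ge1$.

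At some interior point of the segment from $(\Pi_i)$ to $(\epsilon I)$, the spectral radius therefore equals one. At that point $0\prec C_i\prec I$, and there is a mode $(u,\mu)$ with $|z|=1$.

We have $z\ne1$. Otherwise $\sum_iu_{li}=0$ and $Q_iu_i=-\mu_{(i)}$, so that $\sum_i\bar u_i^\top Q_iu_i=0$ and the mode vanishes. Since $z\ne1$, the multiplier update shows that $u\neq0$.

Put $w_i=\varphi u_i$ and $g_i=-p_i=Q_iw_i$. In the rest of the proof, $\langle\cdot,\cdot\rangle$ is the Hermitian inner product. For each $i$, either $w_i=g_i=0$, or $\langle g_i,w_i\rangle$ is real and positive.

*Part 2: interpolation over an interval of stepsizes.* Consider all tuples $(\tau,z,u,\mu,(Q_i))$ that satisfy the mode equations with $\tau\in(0,1]$, $|z|=1$, $u\ne0$ and $Q_i\succ0$. They form a semialgebraic set, which projects onto $(0,1]$ by Part 1. Such a set has a semialgebraic section, and a semialgebraic function of one variable is $C^2$ outside a finite set [5, Chapters 6 and 7]. Fix such a section. The zero set of each $w_i(\cdot)$ is a finite union of points and intervals.

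We can therefore cover $(0,1]$ by compact intervals $J_1,J_2,\dots$, some of them single points, with the following property. On each $J_n$ and for each $i$, either $w_i\equiv0$, or $|\langle g_i(\tau),w_i(\tau')\rangle|$ is positive on $J_n\times J_n$, and $C^2$ there if $J_n$ is not a point.

Fix a nondegenerate $J_n$, with left endpoint $\tau_0$, and multiply the mode at $\tau$ by $e^{\Lambda\tau}$. For an agent with $w_i\not\equiv0$, let $c(\tau,\tau')=|\langle g_i(\tau),w_i(\tau')\rangle|$ after this scaling. The scaling contributes the factor $e^{\Lambda(\tau+\tau')}$. For large $\Lambda$, the derivatives $\partial_1c$, $\partial_2c$ and $\partial_1\partial_2c$ are thus positive on $J_n\times J_n$, for all these agents. Define the positive functions

$$
U_i(\tau)=\tfrac12c(\tau_0,\tau_0)+\int_{\tau_0}^\tau\partial_1c(y,y)\,dy,\qquad
V_i(\tau)=\tfrac12c(\tau_0,\tau_0)+\int_{\tau_0}^\tau\partial_2c(y,y)\,dy .
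$$

Then $U_i(\tau)+V_i(\tau)=c(\tau,\tau)$, and

$$
U_i(\tau)+V_i(\tau')-c(\tau,\tau')=\int_\tau^{\tau'}\big[\partial_2c(y,y)-\partial_2c(\tau,y)\big]\,dy\ge0 .
$$

If $J_n$ is a point, take $U_i=V_i=\frac12\langle g_i,w_i\rangle$. In both cases,

$$
|\langle g_i(\tau),w_i(\tau')\rangle|\le U_i(\tau)+V_i(\tau'),\quad\text{with equality for }\tau=\tau'.\tag{22}
$$

*Part 3: joining the intervals.* Treat the $J_n$ as disjoint index sets. Multiply the modes on $J_n$ by $\epsilon_n>0$, and multiply $U_i,V_i$ there by $\epsilon_n^2$.

Suppose that one of $\tau,\tau'$ lies in $J_n$ and the other in $J_{n'}$, where $n<n'$ and $w_i$ is nonzero on both intervals. The left side of (22) is at most a constant times $\epsilon_n\epsilon_{n'}$. The right side is at least a positive constant times $\epsilon_n^2$. Choosing the $\epsilon_n$ successively small enough, we obtain (22) for all such pairs. We may also require $\|w_i\|,\|g_i\|\le1/n$ on $J_n$.

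Next choose $\kappa_n\in(0,2^{-n}]$ with $\kappa_n\le2^{-n}V_i$ wherever $V_i$ is defined on $J_1,\dots,J_n$. Let $x_{li}$ now range over $\mathbb C^3$, regarded as $\mathbb R^6$, and set

$$
f_i(x_i)=\max\Big\{\sum_{n\ge1}\kappa_n\big(\|x_i\|-\tfrac1n\big)_+,\ \sup_{\tau:\,w_i(\tau)\ne0}\big[\,|\langle g_i(\tau),x_i\rangle|-U_i(\tau)\big]\Big\}.
$$

This function is convex and Lipschitz. It vanishes at zero and is positive elsewhere. Hence zero is the unique solution, and $(0,0)$ is a saddle point. The subproblems are strongly convex, so (A1)–(A3) hold.

Fix $\tau$ and its mode, and suppose that $w_i\neq0$. At the point $z^kw_i$, the series is at most $V_i(\tau)$, while the supremum equals $V_i(\tau)$ by (22). The affine minorant

$$
x_i\mapsto\operatorname{Re}\langle z^kg_i,x_i\rangle-U_i(\tau)
$$

therefore touches $f_i$ at $z^kw_i$. Thus $z^kg_i\in\partial f_i(z^kw_i)$ for every $k$. The same inclusion holds when $w_i=g_i=0$.

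These inclusions are the optimality conditions of Step 1. Consequently, $(x^k,\lambda^k)=z^k(u,\mu)$ is a trajectory for the stepsize $\tau$, and $\|x^k\|=\|u\|>0$. □

Say that a stepsize *works* for a problem if the first two conclusions of Theorem 1 hold from all initial data. Theorems 1 and 3 give the following characterization.

**Corollary 1** *For a fixed pattern and a fixed $\rho>0$, the following are equivalent:*

1. *The pattern is balanced.*
2. *Some $\tau\in(0,1]$ works for every problem satisfying (A1)–(A3).*
3. *For every problem satisfying (A1)–(A3), some $\tau\in(0,1]$ works.*

*For the Gauss–Seidel order, these statements hold exactly when $q\le2$.*

Constant delays are a special case of bounded delays. Hence no convergence theorem for ADAL with a constant stepsize can allow arbitrary bounded delays and an arbitrary penalty parameter under (A1)–(A3) alone.

## 6 Examples

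We show that each term in the denominator of (8) is needed, up to a constant factor.

### 6.1 One constraint shared by many agents

Let $q=2n\ge4$ agents share the equation $\sum_ix_i=0$, with scalar variables and costs $\frac c2x_i^2$. Split the agents into two halves. Let $d_{ij}=\Delta$ for distinct agents in the same half, and let all other ages vanish. The pattern is balanced, with $W=0$.

Take $\lambda=0$, $x_i=1$ on one half, and $x_i=-1$ on the other. The sequence $z^k(x,\lambda)$ is a trajectory when

$$
c\varphi+\frac{z-1}\tau-(n-1)(1-z^{-\Delta})=0 .
$$

Suppose that

$$
\tau>\frac2{(q-2)\Delta}.
$$

For $c=0$, the left side vanishes at $z=1$ and has a negative derivative there. It is thus negative at some $z>1$, and remains so for small $c>0$. Since it tends to $+\infty$ with $z$, it has a root $z>1$. The method therefore diverges on a strongly convex problem.

### 6.2 Nonanticipativity constraints

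The two-stage stochastic problem in [3] links its scenarios by a chain of equations $x_l-x_{l+1}=0$, $l=1,\dots,N-1$. Give this chain the ages $e_{l,l+1}=1$, and let all other ages vanish. Thus each multiplier update receives the decision of its right-hand agent one iteration late. The pattern is balanced, with $q=2$ and $\Delta=1$. However, (B2) forces $\alpha_{l+1}=\alpha_l+1$, so that $W=N-1$.

Take scalar variables and $f=0$, and add the row $\varepsilon x_1=0$ to the first group. Put $y_l=\lambda_l+x_l-x_{l+1}$ and $y_N=0$. Let $\kappa_i$ be the degree of $i$ in the chain. After the multiplier of the added row is eliminated, (19) becomes

$$
y_{i-1}=y_i+\frac s\tau\kappa_ix_i,\qquad x_{i-1}=\frac{sy_{i-1}+(s+\tau)x_i}{s+\tau z},\qquad i=2,\dots,N,
$$

together with

$$
\frac s\tau\sum_i\kappa_ix_i+\varepsilon^2\Big(\frac s\tau+1+\frac{\tau z}s\Big)x_1=0.\tag{23}
$$

Starting from $x_N=1$, the recursions define functions that are analytic at $s=0$. They satisfy $y_i=O(s)$ and $x_i/x_1=1+(i-1)s+O(s^2)$. Since $\sum_i\kappa_i=2W$ and $\sum_i\kappa_i(i-1)=W^2$, equation (23) takes the form

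$$
s^2\big(1+cs+O(s^2)\big)=-\omega^2,\qquad c=\frac W2-1-\frac1\tau,\qquad\omega=\frac{\varepsilon\tau}{\sqrt{2W}} .
$$

Taking square roots and applying the inverse function theorem, we find a solution $s=\mathrm i\omega+\frac c2\omega^2+O(\omega^3)$. For this solution,

$$
|z|^2=1+\Big(\frac W2-\frac1\tau\Big)\omega^2+O(\omega^3).
$$

The method therefore diverges for small $\varepsilon>0$ whenever $\tau>2/W$.

Together with Theorem 1, this shows that the largest stepsizes that work for all problems on this pattern are of order $1/N$, although no message is more than one iteration old. If the late decision in each group is instead that of its even-numbered agent, then $W\le1$, and $\tau=1/64$ works for chains of every length.
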